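# Optimal Exploration in Multi-Armed Bandits with Many Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many arm pulls are needed to find a good arm in a stochastic Multi-Armed Bandit in which many arms may be good. The known upper and lower bounds for this task differ by logarithmic factors. We determine the answer up to a universal constant, jointly in the number of arms, the number of good arms, the gaps, the accuracy and the confidence. With $L=\ln(1/\delta)$ and $K=\min\{m,L\}$, finding an arm within $\varepsilon$ of the $m$-th best with probability $1-\delta$ takes

$$\Theta\Big(\frac Hm\,\big(L+K\cdot\mathrm{Ent}\big)+\frac{L}{\varepsilon^2}\ln^2K\Big)$$

pulls, where $H$ is the sum of the inverse squared gaps and $\mathrm{Ent}$ is the gap entropy. We attain this bound in both the fixed confidence and the fixed budget settings, without knowledge of the gaps. For $\delta\ge e^{-m}$, even a player who is told all the means, and lacks only their order, cannot do better, apart from a factor of two in $\varepsilon$ and an additive term independent of the number of arms.

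## 1. Introduction

In the exploration problem for Multi-Armed Bandits (MAB), a player samples $n$ arms adaptively and then commits to one of them. Karnin, Koren & Somekh (2013) argued that logarithmic factors in the number of pulls matter when $n$ is large. To reduce these factors they introduced two algorithms, Exponential-Gap Elimination and Sequential Halving. Their analysis concentrates on a unique best arm, and postpones the case of several best arms.

In large applications, however, many arms are typically close to optimal, and any one of them will do. Having $m$ such arms should make the search about $m$ times cheaper. This is known up to logarithmic factors, but the true order of the cost has remained open, even in the worst case over the gaps.

In this work we find that order. The answer shows two ways in which the $m$-fold saving is incomplete.

First, gaps that are spread over many scales carry an entropy cost. With one good arm this cost is *added* to $\ln(1/\delta)$. With many good arms it *multiplies* $\ln(1/\delta)$, until $\delta$ drops below $e^{-m}$.

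Second, it is easier to find a group of arms that is good on average than to name one good member of it. This last step costs $\varepsilon^{-2}\ln(1/\delta)\ln^2K$ pulls, and Sequential Halving performs it optimally.

### 1.1. Previous Work

For a unique best arm, the basic bounds are due to Even-Dar et al. (2006), Mannor & Tsitsiklis (2004) and Audibert et al. (2010). Chen & Li (2016) conjectured that the doubly-logarithmic factor of Karnin et al. should be replaced by the gap entropy, up to an additive two-arm term. Chen et al. (2017) nearly proved this, and Aronow et al. (2026) and Yao et al. (2026) completed the proof. Their lower bounds concern algorithms that are correct on every instance. For a fixed budget, Carpentier & Locatelli (2016) showed that an algorithm given only the budget must lose a factor $\log n$. Balagopalan et al. (2026) reduce the fixed budget setting to the fixed confidence one at a logarithmic cost.

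For finding an arm within $\varepsilon$ of the $m$-th best, Roy Chaudhuri & Kalyanakrishnan (2017; 2019) proved worst-case bounds that differ by an additive $\varepsilon^{-2}\ln^2(1/\delta)$; see also Aziz et al. (2018). Katz-Samuels & Jamieson (2020) proved a lower bound of roughly $H/m$ at constant confidence, along with upper bounds that lose logarithmic factors. Zhao et al. (2023) showed that Sequential Halving and a bracketed variant obtain the $m$-fold saving with linear dependence on $\ln(1/\delta)$, up to factors polylogarithmic in $n$.

For an infinite supply of arms, the rate $\ln(1/\delta)(\ln\ln(1/\delta))^2$ was attained by Grossman & Moshkovitz (2016). Gong & Sellke (2023) proved it optimal as $\delta\to0$ with the other parameters fixed. Our last term is the finite, non-asymptotic form of this phenomenon.

### 1.2. Overview of Our Approach

Exponential-Gap Elimination compares the surviving arms with one reference arm. We use a reference *group* of about $K$ arms instead. An average over $K$ arms concentrates $K$ times faster than a single arm, so each arm needs only a $1/K$ share of the confidence exponent. The search never tries to isolate one good arm. At the end we run Sequential Halving on the best group, and we show that halving nearly preserves the average mean of a group. As in Chen et al. (2017) and Aronow et al. (2026), each stage receives an error allowance proportional to its cost, and an unknown budget is guessed geometrically.

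The main difficulty in the lower bound is the product $K\cdot\mathrm{Ent}$. A player who knows the means may stop at the first good arm it finds, so its typical behavior reveals little. We therefore run it against an environment that disguises every good arm it examines closely. This forces it to devote the equivalent of $\Omega(K)$ close examinations to the leading arms. We then prove an entropy bound that is *linear* in the rate $K/m$ at which these arms are examined, however small that rate is.

This argument uses the stopped swaps of Simchowitz et al. (2017), the windows of sample counts of Farrell (1964) and Chen et al. (2017), and the common reference law of Aronow et al. (2026). For the last term we adapt the drifting adversary of Gong & Sellke (2023).

## 2. Background and Statement of Our Results

There are $n$ arms with independent rewards in $[0,1]$ and means $p_1\ge\dots\ge p_n$. The player does not know this order. Fix an integer $1\le m\le n/2$, an accuracy $\varepsilon\in(0,1]$ and a confidence parameter $\delta\in(0,1/4]$, and write

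$$L=\ln(1/\delta),\qquad K=\min\{m,L\}.$$

Arm $i$ is **$(\varepsilon,m)$-good** if $p_i\ge p_m-\varepsilon$. The case $m=1$ is the usual PAC problem, and it is best-arm identification when $\varepsilon<p_1-p_2$. We consider two settings.

- **Fixed confidence.** The player receives $\varepsilon,m,\delta$ and decides when to stop. As in Karnin et al. (2013), a sample complexity of $T$ means that with probability at least $1-\delta$ it stops within $T$ pulls and returns a good arm.
- **Fixed budget.** The player receives $T,m,\delta$ and may never make more than $T$ pulls.

A **profile** is a vector $\Delta$ with

$$\varepsilon=\Delta_1=\dots=\Delta_{2m}\le\Delta_{2m+1}\le\dots\le\Delta_n\le1 .$$

An instance **fits** $\Delta$ if $\max\{p_m-p_i,\varepsilon\}\ge\Delta_i$ for all $i$. No separation is assumed among the first $2m$ arms. Every instance fits the profile formed by its own truncated gaps beyond rank $2m$.

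For any list of positive numbers $\Delta_i$ and any integer $s$, let $A_s=\{i:2^{-s}\le\Delta_i<2^{1-s}\}$, and put

$$h_s=\sum_{i\in A_s}\Delta_i^{-2},\qquad H=\sum_s h_s,\qquad \mathrm{Ent}=\sum_{s:h_s>0}\frac{h_s}H\ln\frac H{h_s}.$$

The complexity of a profile is

$$\Psi=\frac Hm\,(L+K\cdot\mathrm{Ent})+\frac L{\varepsilon^2}\ln^2K .$$

Since $H\ge2m/\varepsilon^2$, we have $\Psi\ge(1+\ln^2K)L/\varepsilon^2$.

**Our main result is that $\Theta(\Psi)$ pulls are necessary and sufficient, in both settings, for the instances that fit $\Delta$.** The upper bounds are Theorems 3.1 and 4.1, whose algorithms do not know $\Delta$. The lower bound is Theorem 5.1, which holds for every profile with $\varepsilon\le1/100$ and $\Delta_n\le1/4$. All constants, including those in $O(\cdot)$, are universal. Table 1 compares these results with earlier ones.

| Problem | New bound | Previous bounds |
|---|---|---|
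| Worst case over the gaps | $\Theta\big(\frac L{\varepsilon^2}(\frac nm+\ln^2K)\big)$ | $\Omega\big(\frac{nL}{m\varepsilon^2}\big)$; $O\big(\frac L{\varepsilon^2}(\frac nm+L)\big)$; $\tilde O\big(\frac{nL}{m\varepsilon^2}\big)$ |
| Any profile | $\Theta(\Psi)$ | tight at best up to logarithmic factors |
| Means known up to order | $\Omega\big(\frac Km\bar H(1+\overline{\mathrm{Ent}})\big)$ | $\Omega(\bar H/m)$ at constant $\delta$ |

*Table 1. In the last row, gaps are measured from the best arm, and both bounds hold up to an additive inverse squared gap; see Theorem 5.2.*

For example, let a profile have $4^rm$ entries equal to $2^r\varepsilon$ for each $r=1,\dots,R$. Then $\mathrm{Ent}=\Theta(\ln\ln(n/m))$, and for $\delta\ge e^{-m}$ this factor multiplies the whole of $HL/m$.

We will use three elementary properties of the entropy.

- **(P1)** $H\cdot\mathrm{Ent}$ is nondecreasing in each $h_s$, as its partial derivative is $\ln(H/h_s)$.
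- **(P2)** Appending equal numbers to a list raises $H\cdot\mathrm{Ent}$ by at most $\ln2$ times the new $H$. This is the usual bound on the entropy of a mixture.
- **(P3)** Doubling all entries divides $H$ by four and preserves $\mathrm{Ent}$.

### 2.1. Halving Preserves Averages

For a set $S$ of arms, let $\mathrm{top}_j(S)$ be the average of its $j$ largest means, and let $\mathrm{avg}(S)$ be the average of all its means.

**Lemma 2.1.** *For $r=0,\dots,R-1$, pull each arm of $S_r$ afresh $t_r$ times, and let $S_{r+1}$ consist of the arms with the largest averages in that round. Suppose that the sizes and the $t_r$ are fixed in advance, and that $|S_{r+1}|\ge|S_r|/2$. Let $j_0\ge\dots\ge j_{R-1}\ge1$ satisfy $j_r\le|S_{r+1}|$, and put*

$$a=\tfrac32\sum_rt_r^{-1/2},\qquad v=\sum_r\frac1{j_rt_r}.$$

*Then for all $x>0$,*

$$\Pr\big[\mathrm{top}_{j_{R-1}}(S_R)<\mathrm{top}_{j_0}(S_0)-a-x\big]\le\exp\big(-2x^2/(9v)\big).$$

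*Proof.* Consider one round, from $S$ to $S'$, with parameters $j$ and $t$. Let $\xi_i$ be the estimation error of arm $i$. Let $I$ be the $j$ best arms of $S$, and suppose that $d\ge1$ of them are dropped. Among the $|S'|-j+d$ arms of $S'\setminus I$, let $I'$ be the $d$ with the smallest $|\xi_i|$. Then

$$\sum_{i\in I'}|\xi_i|\le\frac d{|S'|-j+d}\sum_{i\in S}|\xi_i|\le\frac j{|S'|}\sum_{i\in S}|\xi_i| .$$

Each arm of $I'$ has an empirical average at least that of each dropped arm. Replacing the dropped arms of $I$ by $I'$ therefore gives

$$\mathrm{top}_j(S)-\mathrm{top}_j(S')\le Y:=\frac1j\sum_{i\in I}|\xi_i|+\frac2{|S|}\sum_{i\in S}|\xi_i| .$$

This also holds when $d=0$.

The coefficients of the $|\xi_i|$ in $Y$ sum to $3$, and each is at most $3/j$. Hence $\mathbf E Y\le3/(2\sqrt t)$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbf Ee^{\lambda(Y-\mathbf EY)}\le e^{9\lambda^2/(8jt)}$. Both bounds hold conditionally on the earlier rounds.

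Decreasing $j$ cannot decrease $\mathrm{top}_j$, so the total loss is at most the sum of the variables $Y$. Multiply the bounds on their moment generating functions and apply Markov's inequality with $\lambda=4x/(9v)$. □

We apply the lemma to two schedules. The procedure GROUP$(S,g,t)$ uses $t_r=\lceil(3/2)^rt\rceil$ and $|S_{r+1}|=\max\{g,\lceil|S_r|/2\rceil\}$, and returns the set when $g$ arms remain. Sequential Halving with budget $B$ on a set $W$ uses $R=\lceil\log_2|W|\rceil$ rounds, with $t_r=\lfloor B/(R|S_r|)\rfloor$ and $|S_{r+1}|=\lceil|S_r|/2\rceil$. Part (a) below is a form of the guarantee of Zhou et al. (2014).

**Lemma 2.2.**

*(a) Let $|S|\ge g$ and $t\ge1$. GROUP$(S,g,t)$ makes at most $16|S|t$ pulls. If $ty^2\ge324$, its output $W$ satisfies $\mathrm{avg}(W)\ge\mathrm{top}_g(S)-y$ with probability at least $1-e^{-gty^2/54}$.*

*(b) There is a constant $C_0$ with the following property. If $|W|\le9K$ and $B\ge C_0(1+\ln^2K)L/\varepsilon^2$, then with probability at least $1-\delta/4$ Sequential Halving returns an arm of mean at least $\mathrm{avg}(W)-\varepsilon/2$.*

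*Proof.* In each round that is played, $|S_r|\le2^{1-r}|S_0|$.

For (a), the cost is at most $4|S|t\sum_r(3/4)^r\le16|S|t$. With $j_r=g$ we have $a\le9/\sqrt t\le y/2$ and $v\le3/(gt)$. Apply Lemma 2.1 with $x=y/2$.

For (b), we may assume $|W|\ge2$. We have $t_r\ge B/(2R|S_r|)$. With $j_r=|S_{r+1}|$ this gives $a\le11\sqrt{R|W|/B}$ and $v\le4R^2/B$. Since $R=O(1+\ln K)$ and $|W|\le9L$, Lemma 2.1 with $x=\varepsilon/4$ proves the claim for large $C_0$. □

## 3. Fixed Confidence Setting

Both of our algorithms begin by subsampling. Set

$$\varphi=\min\{1,32L/m\},\qquad g=\lceil\varphi m/4\rceil ,$$

and form a **pool** by keeping each arm independently with probability $\varphi$. Note that

$$g\le9K,\qquad\varphi\le32K/m,\qquad\varphi/g\le4/m.\tag{1}$$

If the pool has fewer than $g$ arms, we return an arbitrary arm.

Algorithm 1 searches the pool for a group of $g$ arms with a high average. It keeps a group $W^\star$ and a lower confidence bound $b$ on its average. Each pass of the loop is a **stage**, with **scale** $y$ and **weight** $w$. All pulls are fresh, and $\ln^+x=\max\{0,\ln x\}$.

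---

**Algorithm 1** SEARCH$(B,y_{\min})$

1. Initialize $S\leftarrow$ the pool, $y\leftarrow1$, $b\leftarrow-\infty$.
2. While $|S|\ge g$:
   - (a) Let $w=|S|/(By^2)$, $\ \ell=10+L/g+\ln^+(1/w)$ and $t=\lceil60\ell/y^2\rceil$.
   - (b) Charge $19|S|t$. If the total charge exceeds $B$, **abort**.
   - (c) Let $W\leftarrow$ GROUP$(S,g,t)$. Pull each arm of $W$ for $\lceil|S|/g\rceil t$ times, and let $\hat v$ be the average of these rewards.
   - (d) If $\hat v-y>b$, set $b\leftarrow\hat v-y$ and $W^\star\leftarrow W$.
   - (e) Pull each $i\in S$ for $t$ times, with average $\hat p_i$. Let $S'=\{i\in S:\hat p_i\ge b-2y\}$.
   - (f) If $y\le y_{\min}$, **finish**.
   - (g) If $|S'|>|S|/2$, set $y\leftarrow y/2$. In either case set $S\leftarrow S'$.
3. **Finish**.

---

**Algorithm 2** GROUP ELIMINATION, fixed confidence

1. Draw the pool.
2. For $j=0,1,2,\dots$, run SEARCH$(2^jg/\varepsilon^2,\ \varepsilon/6)$, until a run finishes.
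3. Run Sequential Halving on the group $W^\star$ of that run with budget $\lceil C_0(1+\ln^2K)L/\varepsilon^2\rceil$, and output its arm.

---

**Theorem 3.1.** *On every instance that fits a profile $\Delta$, with probability at least $1-\delta$, Algorithm 2 returns an $(\varepsilon,m)$-good arm after $O(\Psi)$ pulls.*

The proof takes four lemmas. We start with the pool.

**Lemma 3.2.** *With probability at least $1-\delta/4$, the pool contains at least $2g-1$ of the best $m$ arms, and at most $4\varphi k$ of the best $k$ arms for every $k\ge m$.*

*Proof.* Note that $\lceil\varphi m/2\rceil\ge2g-1$. The claim is immediate if $\varphi=1$. Otherwise $\varphi m=32L$. By the Chernoff bounds, fewer than $\varphi m/2$ of the best $m$ arms are kept with probability at most $e^{-4L}$. More than $2^{j+1}\varphi m$ of the best $2^jm$ arms are kept with probability at most $e^{-10\cdot2^jL}$. Sum over $j\ge0$. □

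From now on we condition on such a pool. Let $\theta=p_m$, and fix $2g-1$ pool arms of mean at least $\theta$, which we call **anchors**. For a pool arm $i$, put $d_i=\max\{\theta-p_i,\varepsilon\}$. Let $n_0(x)$ be the number of pool arms with $d_i\le x$, and let $H_0$ be the sum of $d_i^{-2}$ over the pool. Since the instance fits $\Delta$, Lemma 3.2 gives

$$n_0(x)\le4\varphi\,|\{i:\Delta_i\le x\}|\ \text{ for all }x,\qquad\text{and hence}\qquad H_0\le4\varphi H=O(\Psi).\tag{2}$$

Consider one run of SEARCH. The charge of a stage covers its pulls, so the run makes at most $B$ pulls. Since $t\ge y^{-2}$, the weights of the executed stages sum to at most $1$.

Say that arm $i\in S$ **slips** in a stage if $\hat p_i<p_i-y$. A stage has an **accident** if any of the following occurs.

- **(A1)** $\mathrm{avg}(W)<\mathrm{top}_g(S)-y$.
- **(A2)** $|\hat v-\mathrm{avg}(W)|>y$.
- **(A3)** More than $|S|/4$ arms have $\hat p_i>p_i+y$.
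- **(A4)** The total number of slips of anchors in the run reaches $g$.

**Lemma 3.3.**

*(a) If no accident has occurred by the end of a stage at scale $y$, then $\theta-3y\le b\le\mathrm{avg}(W^\star)$. If in addition fewer than $g$ arms survive, then $b\ge\theta$.*

*(b) Consider a stage, executed or aborted, at a scale $y>\varepsilon/12$. If it is preceded by no accident and by $j$ stages at the same scale, then $|S|\le2^{2-j}n_0(12y)$.*

*Proof.* (a) The upper bound on $b$ holds because (A2) has not occurred. As long as $b<\theta$, an anchor is removed only if it slips, so at least $g$ anchors survive. This proves the last claim. It also shows that each stage begins with $b\ge\theta$ or with $\mathrm{top}_g(S)\ge\theta$. In the second case $\hat v-y\ge\theta-3y$.

(b) The set at least halves between stages at the same scale, so it suffices to treat $j=0$. The case $y=1$ is trivial. Otherwise the previous stage had scale $2y$, and more than half of its arms survived. By (a), its threshold was at least $\theta-10y$. An arm of mean below $\theta-12y$ could pass this threshold only by being overestimated by more than $2y$, which happened to at most a quarter of the arms. So more than a quarter of the arms of that stage have $d_i\le12y$. □

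We next bound the probability of an accident. Put $\beta=e^{-10-L/g}$, so that $e^{-\ell}=\beta w$ in every executed stage.

**Lemma 3.4.**

*(a) Give the pool arms values $v_i\in[0,1]$ with sum $z$. Consider an initial segment of the executed stages, where membership of each stage is decided before it is played. Suppose that the weights in the segment always sum to at most $\omega\le1$. Let $X$ be the total value of the slips in the segment. Then $\Pr[X\ge x]\le e^z(\beta\omega)^x$.*

*(b) A run has an accident with probability at most $\delta/1000$. It has one at a scale $y>\varepsilon/12$ with probability at most $\frac\delta{1000}\min\{1,1536H_0/B\}$.*

*(c) Accident (A2) occurs at a scale $y>\varepsilon/12$ with probability at most $\delta/(50B\varepsilon^2)$.*

*Proof.* (a) Given the past, the arms of a stage slip independently, each with probability at most $e^{-2ty^2}\le\beta w$. By convexity, $(\beta\omega)^{-v_i}-1\le v_i/(\beta\omega)$. Hence $(\beta\omega)^{-X}\exp(-z\sum w/\omega)$, with both sums taken over the stages so far, is a supermartingale. Markov's inequality gives the claim.

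(b) Given the past, (A1) has probability at most $e^{-g\ell}$, by Lemma 2.2(a). By Hoeffding's inequality, (A2) has probability at most $2e^{-2|S|ty^2}\le e^{-|S|\ell}$. Likewise (A3) has probability at most $2^{|S|}e^{-|S|ty^2/2}\le e^{-|S|\ell}$. Each of these bounds is at most $(\beta w)^g\le e^{-10}\delta w$.

For (A4), apply (a) with value $1$ on the anchors and $0$ elsewhere. Altogether, a segment as in (a) contains an accident with probability at most

$$3e^{-10}\delta\omega+e^{2g}(\beta\omega)^g\le(3e^{-10}+e^{-8})\,\delta\omega\le\delta\omega/1000 .$$

For the first claim take all stages and $\omega=1$. For the second, take the stages with $y>\varepsilon/12$ that are preceded by no accident. By Lemma 3.3(b), their weights sum to at most

$$\frac8B\sum_y\frac{n_0(12y)}{y^2}\le\frac8B\sum_i\ \sum_{y\ge d_i/12}y^{-2}\le\frac{1536H_0}B ,$$

where $y$ ranges over powers of two.

(c) In one stage the probability is at most $e^{-|S|\ell}\le e^{-10|S|}\delta w$. Stages at the same scale have distinct sizes. The total is therefore at most

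$$\frac\delta B\sum_{y>\varepsilon/12}y^{-2}\sum_{k\ge1}ke^{-10k}\le\frac\delta B\cdot\frac{192}{\varepsilon^2}\cdot2e^{-10}\le\frac\delta{50B\varepsilon^2}.\qquad\square$$

The last lemma shows that a budget of order $\Psi$ carries the search down to scale $\varepsilon$.

**Lemma 3.5.** *There is a constant $C_1$ such that, if $B\ge C_1\Psi$ and no accident has occurred, SEARCH does not abort at a scale $y>\varepsilon/12$.*

*Proof.* Let $F(x)=x\,(1+L/g+\ln^+(B/x))$. A stage is charged $O(F(|S|/y^2))$. The function $F$ is nondecreasing and subadditive, and $\sum_{j\ge0}F(2^{-j}x)=O(F(x))$. By Lemma 3.3(b) and (2), the charges at scales above $\varepsilon/12$, including that of an aborted stage, total

$$O\Big(\sum_s\ \sum_{y\ge2^{-s}/12}F\big(\varphi|A_s|/y^2\big)\Big).$$

For each $s$, the numbers $|A_s|/y^2$ form a geometric sequence whose largest term is $O(h_s)$. So the total is

$$O\Big(\sum_sF(\varphi h_s)\Big)=O\Big(\varphi H\Big(1+\frac Lg+\mathrm{Ent}+\ln^+\frac B{\varphi H}\Big)\Big)=O\big(\Psi+\sqrt{B\Psi}\big).$$

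The last step uses (1) and $\ln^+x\le\sqrt x$. The result is less than $B$ when $C_1$ is large. □

We can now prove Theorem 3.1. It remains to control the runs whose budget is much too small, since there may be many of them.

*Proof of Theorem 3.1.* All stages of Algorithm 2 have $y>\varepsilon/12$. By Lemma 3.4(c), with probability at least $1-\delta/25$ no run has accident (A2). In that event $b\le\mathrm{avg}(W^\star)$ always holds.

Call a run *large* if $B>H_0/4$, and *small* otherwise. By Lemma 3.4(b), some large run has an accident with probability at most

$$\frac\delta{1000}\sum_{j\ge0}\min\{1,6144\cdot2^{-j}\}\le\frac{15\,\delta}{1000}.$$

A run that finishes without an accident has $\mathrm{avg}(W^\star)\ge\theta-\varepsilon/2$, by Lemma 3.3(a).

Now suppose that a small run finishes with $b<\theta$. An arm $i$ that never slips cannot be removed at a scale $y\ge d_i$, because then $\hat p_i\ge\theta-2y>b-2y$. So each such arm either takes part in a stage with $y<d_i$, or is one of fewer than $g$ final survivors. The sum of $d_i^{-2}$ over these arms is therefore at most

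$$\sum_{\text{stages}}\frac{|S|}{y^2}+\frac g{\varepsilon^2}\le2B\le\frac{H_0}2 .$$

Give arm $i$ the value $\varepsilon^2/d_i^2$, so that $z=\varepsilon^2H_0\ge4g$. The slips then have total value at least $z/2$. By Lemma 3.4(a), this has probability at most $e^z\beta^{z/2}\le e^{-4z}\delta$. There are at most $z$ small runs. So with probability at least $1-\delta/100$, none of them finishes with $b<\theta$.

Outside these exceptional events, the run that finishes has $\mathrm{avg}(W^\star)\ge\theta-\varepsilon/2$. By Lemma 3.5 and (2), some run with $B=O(\Psi)$ finishes, so all the runs together make $O(\Psi)$ pulls. By Lemma 2.2(b), the last step makes $O(\Psi)$ pulls and loses more than $\varepsilon/2$ with probability at most $\delta/4$. Including that of Lemma 3.2, the failure probabilities sum to less than $\delta$. □

## 4. Fixed Budget Setting

When the budget is given, one run of SEARCH is enough, and the accuracy need not be specified.

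---

**Algorithm 3** GROUP ELIMINATION, fixed budget

1. Draw the pool.
2. Run SEARCH$(T/2,\,0)$ until it finishes or aborts.
3. Run Sequential Halving on $W^\star$ with budget $T/2$, and output its arm. If $W^\star$ is undefined, output any arm.

---

**Theorem 4.1.** *Algorithm 3 makes at most $T$ pulls. There is a constant $C$ such that the following holds for every $\varepsilon$ and every profile $\Delta$ with $T\ge C\Psi$. On every instance that fits $\Delta$, the algorithm returns an $(\varepsilon,m)$-good arm with probability at least $1-\delta$.*

*Proof.* By Lemmas 3.2 and 3.4(b), with probability at least $1-\delta/2$ the pool is as required and no accident occurs. Assume both.

If SEARCH finishes, then fewer than $g$ arms survive, so $b\ge\theta$. If it aborts, then by Lemma 3.5 it does so at a scale at most $\varepsilon/12$. It has then executed a stage with $y\le\varepsilon/6$, so $b\ge\theta-\varepsilon/2$. In both cases $\mathrm{avg}(W^\star)\ge\theta-\varepsilon/2$, by Lemma 3.3(a). Lemma 2.2(b) completes the proof. □

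## 5. Lower Bounds

It suffices to consider algorithms with a hard budget, since a fixed confidence algorithm of sample complexity $T$ can be cut off after $T$ pulls. The algorithms may be randomized and may know all the parameters.

**Theorem 5.1.** *Let $\Delta$ be a profile with $\varepsilon\le1/100$ and $\Delta_n\le1/4$. Suppose that an algorithm with budget $T$ returns an $(\varepsilon,m)$-good arm with probability at least $1-\delta$ on every Bernoulli instance that fits $\Delta$. Then $T=\Omega(\Psi)$.*

The entropy term is already forced by the relabelings of a single instance.

**Theorem 5.2.** *Fix Bernoulli means $3/4\ge p_1\ge\dots\ge p_n\ge1/4$ with $p_m>p_{m+1}$. Let $D_i=p_1-p_i$, and compute $\bar H$ and $\overline{\mathrm{Ent}}$ from the list $(D_i)_{i>2m}$. Suppose that an algorithm with budget $T$, given these arms in uniformly random order, returns one of the best $m$ with probability at least $1-\delta$. Then*

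$$T+D_{2m}^{-2}=\Omega\Big(\frac Km\,\bar H\,\big(1+\overline{\mathrm{Ent}}\big)\Big).$$

We use the chain rule for the divergence $\mathrm{KL}=\mathrm{KL}(P\|P')$ between laws of transcripts. We also use the Bernoulli bound $\mathrm{kl}(x,x')\le6(x-x')^2$ for $x'\in[1/4,3/4]$. For any event $E$, data processing and the comparison with the Hellinger distance give

$$P'(E)\ge P(E)\,e^{-1-\mathrm{KL}/P(E)},\tag{3}$$

$$P(E)\le2P'(E)+2\,\mathrm{KL},\qquad P'(E)\le2P(E)+2\,\mathrm{KL},\tag{4}$$

$$P(E)\ge\tfrac12\ \text{ and }\ P'(E)\le\delta\quad\Longrightarrow\quad\mathrm{KL}\ge\mathrm{kl}(\tfrac12,\delta)\ge L/10.\tag{5}$$

Throughout, $N_i$ is the number of pulls of arm $i$. We begin with the two terms of $\Psi$ that do not involve the entropy.

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, $T=\Omega(HL/m)$. In particular, $T=\Omega(L/\varepsilon^2)$.*

*Proof.* Give $m$ arms mean $3/4$, another $m$ arms mean $3/4-2\varepsilon$, and the rest mean $1/4$. Compare this with the instance in which the first two sets are exchanged. Both fit $\Delta$, so (5) gives $24\varepsilon^2T\ge L/10$. This proves the lemma when $H\le8m/\varepsilon^2$.

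Otherwise, run the algorithm on the means $3/4-2x_i$, where $x_i=\Delta_{\min\{i+m,n\}}$. Here $\sum_ix_i^{-2}\ge7H/8$. Call arm $i$ *cheap* if $x_i^2\,\mathbf EN_i\le2T/H$. The other arms contribute at most $H/2$ to this sum. Each term is at most $\varepsilon^{-2}$, so more than $3m$ arms are cheap. Some set of $m$ cheap arms therefore contains the output with probability at most $1/2$.

Raise the means of that set to $3/4$. The new instance fits $\Delta$, and its good arms are exactly the raised ones. By (5), $48mT/H\ge L/10$. □

**Lemma 5.4.** *Under the assumptions of Theorem 5.1, $T=\Omega(\varepsilon^{-2}L\ln^2K)$.*

*Proof.* By Lemma 5.3 we may assume $K\ge256$, and $U:=\max\{T,\lceil4L/\varepsilon^2\rceil\}$ is $O(T)$. Let the algorithm pull its output arm $U$ more times, so that it makes at most $2U$ pulls. Put

$$\tau=U/\sqrt K,\qquad\eta=20\varepsilon/\ln K .$$

Give arms $1,\dots,2m$ independent $\mathrm{Beta}(\tau/2,\tau/2)$ means, and give the other arms mean $0$. Let $P'$ be the joint law of the means and the transcript. It can be generated in the following order. A pull of arm $i\le2m$ succeeds with probability equal to its current posterior mean $\mu_i$. At the end, the means are drawn from their posteriors, each of which has variance at most $1/(4\tau)$.

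Define $P$ in the same way, except that the success probability is $\mu_i-\eta$ whenever $\mu_i\in[1/4,3/4]$. Then $\mathrm{KL}(P\|P')\le12U\eta^2$.

We now work under $P$. If the $k$-th reward of arm $i$ is $X$, it changes $\mu_i$ by $(X-\mu_i)/(\tau+k)$. Hence $\mu_i=\frac12+M_i-\Gamma_i$, where $M_i$ is a martingale and the drift $\Gamma_i$ satisfies

$$0\le\Gamma_i\le\eta\ln(1+2U/\tau)\le20\varepsilon .$$

The submartingale $\sum_iM_i^2$ has final expectation at most $2U/(4\tau^2)\le\varepsilon^2/8$. By Doob's inequality, with probability at least $7/8$ all the $|M_i|$ stay below $\varepsilon$. In that event no $\mu_i$ leaves $[1/4,3/4]$, so that $\Gamma_i=\eta\sum_{k\le N_i}1/(\tau+k)$ at the end. This has two consequences.

- If the output is among the first $2m$ arms, its drift is at least $\eta\ln(\sqrt K/2)\ge20\varepsilon/3$.
- At least $3m/2$ of these arms have at most $4U/m$ pulls, and hence drift at most $4\eta/\sqrt K\le\varepsilon$.

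By Chebyshev's inequality, each mean differs from its final $\mu_i$ by more than $\varepsilon$ with conditional probability at most $1/(4\tau\varepsilon^2)\le1/256$. So with conditional probability at least $1-5/256$, this happens neither to the output nor to more than $m/2$ arms.

Thus, with $P$-probability at least $1/2$, at least $m$ arms have mean at least $\frac12-3\varepsilon$, while the output has mean below $\frac12-4\varepsilon$. In this event the instance fits $\Delta$ and the algorithm errs, so its $P'$-probability is at most $\delta$. By (5), $12U\eta^2\ge L/10$. □

We turn to Theorem 5.2. Put $\gamma=D_{2m}$ and $u=\lceil\gamma^{-2}\rceil\le2\gamma^{-2}$. Let the algorithm pull its output $u$ more times, so that it makes at most $T+u$ pulls. A uniformly random bijection $\sigma$ assigns an arm to each of the $n$ positions seen by the algorithm. Call arms $1,\dots,2m$ the **leaders**. Call a position **heavy** once it has been pulled $u$ times.

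Define an environment $Q$ as follows. Draw $\sigma$ and, independently, a uniformly random ordering $f_1,\dots,f_m$ of the arms $m+1,\dots,2m$. For $k\le m$, when the $k$-th position holding a leader becomes heavy, all its *later* rewards have mean $p_{f_k}$. All other pulls are answered honestly. In the next three lemmas, probabilities and expectations refer to $Q$.

**Lemma 5.5.** *$V:=\frac1u\sum_{i\le2m}\mathbf E\min\{N_i,u\}$ is at least $K/264$.*

*Proof.* We may assume $V\le m/8$. Let $k$ be the final number of heavy leader positions, so that $\mathbf Ek\le V$. For a leader $i$, let $Y_i$ be $\gamma$ times the sum of its first $\min\{N_i,u\}$ rewards, each centered at $p_i$. Then $\mathbf E\sum_iY_i^2\le\gamma^2uV/4\le V/2$. By Markov's inequality, the event

$$G=\Big\{k\le4V,\ \ \sum_iY_i^2\le2V\Big\}$$

has probability at least $1/2$. On $G$ we have $k\le m/2$.

We map each outcome in $G$ to an honest outcome on which the algorithm errs. Keep the transcript, and let $\pi_1,\dots,\pi_k$ be the leader positions in the order in which they became heavy. For $j=1,\dots,k$ in turn, exchange the arm currently at $\pi_j$ with the arm $f_j$. The resulting assignment $\sigma'$ has $f_j$ at $\pi_j$ for all $j\le k$. It has the same leader positions as $\sigma$, and differs from $\sigma$ in at most $2k$ positions. The output position is heavy, so under $\sigma'$ it does not hold one of the best $m$ arms.

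Compare the honest likelihood of the transcript under $\sigma'$ with its likelihood under $Q$ given $\sigma$ and $f$. They differ only in the first $u$ rewards of the changed positions. If leader $i$ is replaced by leader $i'$, that position contributes

$$-\min\{N_i,u\}\,\mathrm{kl}(p_i,p_{i'})+\frac{Y_i}\gamma\ln\frac{p_{i'}(1-p_i)}{p_i(1-p_{i'})}\ \ge\ -12-6|Y_i|\ \ge\ -15-3Y_i^2$$

to the logarithm of the ratio. On $G$, the ratio is therefore at least $e^{-126V}$.

The transcript and $\sigma'$ determine $k$, the positions $\pi_j$, and $f_1,\dots,f_k$. These values of $f_1,\dots,f_k$ have probability at most $(2/m)^k$. Each exchange can be undone in at most $2m$ ways, so there are at most $(2m)^k$ possibilities for $\sigma$. Summing over outcomes,

$$\tfrac12\le Q(G)\le4^{4V}e^{126V}\delta\le e^{132V}\delta .$$

Hence $V\ge(L-\ln2)/132\ge L/264$. □

Put $q=K/(528m)$ and

$$e_i(x)=\mathbf E\min\{N_i,x\}=\int_0^x\Pr[N_i>x']\,dx' .$$

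Each $e_i$ is concave. By Lemma 5.5 we can fix a leader $o$ with $e_o(u)\ge qu$. We next show that any other arm is treated like $o$ until the two can be told apart.

**Lemma 5.6.** *Let $i>2m$. For $0<x<u$,*

$$\Pr[N_o>x]\le3\Pr[N_i>x]+12D_i^2\big(e_o(x)+e_i(x)\big).\tag{6}$$

*For $0<x\le1/(24D_i^2)$,*

$$e_o(x)/7\le e_i(x)\le7e_o(x).\tag{7}$$

*Proof.* Given $\sigma$, consider the two positions holding $o$ and $i$. Stop the run when the algorithm requests a pull that would take one of them above $x$ pulls. Compare this with the stopped run in which the two arms are exchanged. Neither position becomes heavy before the stop, so the environment treats all other positions alike in the two runs. The divergence is at most $6D_i^2(e_o(x)+e_i(x))$.

Let $E$ be the event that the stop is caused by the position to which $\sigma$ assigns $o$. In the first run, $E$ has probability at least $\Pr[N_o>x]-\Pr[N_i>x]$. In the second, it has probability at most $\Pr[N_i>x]$, because the exchanged assignment is also uniform. Now (4) gives (6). The same argument gives (6) with the roles of $N_o$ and $N_i$ reversed.

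For $x\le1/(24D_i^2)$, integrating (6) gives $e_o(x)\le3e_i(x)+\frac12(e_o(x)+e_i(x))$. This and its reversed form are (7). □

For $i>2m$, define the normalized cost $a_i=D_i^2\,\mathbf EN_i/q$. From each nonempty dyadic class of the list $(D_i)_{i>2m}$, choose one **representative** with the smallest $a_i$. Only a few representatives can have a small cost.

**Lemma 5.7.** *There is a constant $C_2$ such that, for every $a\ge1$, at most $e^{C_2a}$ representatives have $a_i\le a$.*

*Proof.* Let $I$ be the set of these representatives, which we may assume nonempty. Let $*$ be its member with the largest gap. For $i\in I$, put $x_i=10^{-5}/(aD_i^2)$, and define the **window** of $i$ to be $(x_i,\ 8a/D_i^2]$. Let $I'=\{i\in I:x_i\ge D_*^{-2}\}$. There is one representative per dyadic class. Hence $|I\setminus I'|=O(\ln2a)$, and every number lies in $O(\ln2a)$ windows.

We first show that for $i\in I'$, the count $N_i$ lies in its window with probability at least $q/8$. Let $\bar x=1/(24D_*^2)$. By (7), $e_o(\bar x)\le7\,\mathbf EN_*\le168aq\bar x$. Since $x_i\ge\bar x$, concavity gives

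$$e_o(x_i)\le168aqx_i\le0.002\,q/D_i^2\le0.002\,qu .$$

As $qu\le e_o(u)\le e_o(x_i)+u\Pr[N_o>x_i]$, we get $\Pr[N_o>x_i]\ge0.998q$. By (6) and (7),

$$3\Pr[N_i>x_i]\ge0.998q-96D_i^2e_o(x_i)\ge3q/4 .$$

Markov's inequality gives $\Pr[N_i>8a/D_i^2]\le q/8$, and the claim follows.

We now transfer all the windows to one law. Let $Q^\circ$ be the environment $Q$ with the mean of arm $*$ raised to $p_1$; this arm is still not a leader. Let $N^\circ$ be its number of pulls under $Q^\circ$.

For $i\in I\setminus\{*\}$, modify $Q$ by raising the mean of $i$ to $p_1$ and the mean of $*$ to $p_i$. Since $\sigma$ is uniform, the result is $Q^\circ$ with the names $i$ and $*$ exchanged. So the divergence from the law of $N_i$ under $Q$ to the law of $N^\circ$ is at most

$$6D_i^2\,\mathbf EN_i+6D_*^2\,\mathbf EN_*\le12aq .$$

The same bound holds for $i=*$, where only one mean changes.

By (3), $N^\circ$ lies in the window of each $i\in I'$ with probability at least $(q/8)e^{-1-96a}$. All these windows lie above $D_*^{-2}$. By (4) and Markov's inequality,

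$$Q^\circ\big[N^\circ>D_*^{-2}\big]\le2\Pr\big[N_*>D_*^{-2}\big]+24aq\le26aq .$$

Therefore $|I'|\,(q/8)\,e^{-1-96a}\le26aq\cdot O(\ln2a)$. The factor $q$ cancels, and the lemma follows. □

Both theorems are now short deductions.

*Proof of Theorem 5.2.* By concavity, $e_o(x)\ge qx$ for $x\le u$. Taking $x=1/(24D_i^2)$ in (7) gives $a_i\ge1/168$ for all $i>2m$.

Let $\bar h_s$ be the class weights of the list $(D_i)_{i>2m}$, and let $\alpha_s$ be the cost of the representative of class $s$. Grouping the classes by $\lceil\alpha_s\rceil$ and applying Lemma 5.7 gives

$$\sum_se^{-(C_2+1)(1+\alpha_s)}\le\sum_{a\ge1}e^{-a}\le1 .$$

By Gibbs' inequality, $\bar H\cdot\overline{\mathrm{Ent}}\le(C_2+1)\sum_s\bar h_s(1+\alpha_s)$. Since $\alpha_s\ge1/168$, we conclude that

$$q\bar H\big(1+\overline{\mathrm{Ent}}\big)=O\Big(q\sum_s\bar h_s\alpha_s\Big)=O\Big(\sum_{i>2m}\mathbf EN_i\Big)=O(T+u).\qquad\square$$

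*Proof of Theorem 5.1.* Give the best $m$ arms mean $3/4$, and give arm $i>m$ mean $3/4-2\Delta_i$. This instance fits $\Delta$, and only its best $m$ arms are good. By (P2) and (P3), $H\cdot\mathrm{Ent}\le4\bar H\cdot\overline{\mathrm{Ent}}+H\ln2$. Theorem 5.2 and Lemma 5.3 now give

$$\frac Km\,H\cdot\mathrm{Ent}=O\Big(T+\varepsilon^{-2}+\frac{HL}m\Big)=O(T).$$

Lemmas 5.3 and 5.4 supply the other two terms of $\Psi$. □

Finally, we compare our algorithms with a player who knows the instance. Call arm $i$ *$\varepsilon$-optimal* if $p_i\ge p_1-\varepsilon$.

**Corollary 5.8.** *Consider a Bernoulli instance with means in $[1/4,3/4]$ that has exactly $m\le n/2$ arms that are $\varepsilon$-optimal. Let $T^*$ be the least budget with which an algorithm that knows the means, but not their order, finds one of them with probability $1-\delta$. Then, with probability $1-\delta$, Algorithm 2 finds a $2\varepsilon$-optimal arm within*

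$$O\Big(\max\Big\{1,\frac Lm\Big\}\,T^*+\frac L{\varepsilon^2}(1+\ln^2K)\Big)$$

*pulls. Algorithm 3 does the same when given a budget of this order.*

*Proof.* The instance fits the profile with $\Delta_i=\max\{D_i/2,\varepsilon\}$ for $i>2m$, and every $(\varepsilon,m)$-good arm is $2\varepsilon$-optimal. For this profile, $H\le2m/\varepsilon^2+4\bar H$. By (P1)–(P3), $H\cdot\mathrm{Ent}\le4\bar H\cdot\overline{\mathrm{Ent}}+H\ln2$. Since $D_{2m}>\varepsilon$, Theorem 5.2 bounds $\Psi$ by the stated expression. Apply Theorems 3.1 and 4.1. □

## 6. Summary and Discussion

We have determined, up to a universal constant, the number of pulls needed to find one of many good arms. One formula covers the fixed confidence and fixed budget settings. At $m=1$ it is the gap-entropy bound, and it replaces the doubly-logarithmic factors in the PAC guarantee of Karnin et al. (2013) with no additive term. When a constant fraction of many arms is good, it recovers the order of the infinite-armed rate. Between these extremes, $K=\min\{m,\ln(1/\delta)\}$ governs both the entropy cost and the cost of naming one member of a good group.

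Karnin et al. observed experimentally that a budget of $H$ pulls becomes inadequate as $n$ grows. Theorem 5.2 shows that on some instances no algorithm escapes this, even if it knows all the means.

Three questions remain.

1. Our algorithms take $m$ and $\delta$ as inputs. With a fixed budget, $\delta$ cannot be dropped at constant cost (Carpentier & Locatelli, 2016). One can drop $m$ at the cost of a factor $O(\log n)$, by trying all powers of two and comparing the winners. We have not determined the exact tradeoff when neither is given.
2. Our bounds on the number of pulls hold with probability $1-\delta$. The results of Gong & Sellke (2023) suggest that the term in $\ln^2K$ disappears if only the expected number of pulls is constrained.
3. For $\delta$ far below $e^{-m}$, our matching lower bound uses the whole class of instances that fit a profile. We leave open the exact cost in that range for a player who knows every mean.
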